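# Counterexamples and a Short Proof of a Corrected Regret Bound for Volatile Clients in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shi et al. proposed DCSE, a bandit rule for selecting volatile clients, and stated two bounds on its regret. We show by two-client examples that both bounds are false as printed, so their theorem cannot be proved at full strength. We then prove a corrected version. We replace the exponential weight update by an additive one and sample with exact marginals. The first bound then holds in expectation, with its original constants, under two restrictions: the selection number never exceeds the selection ratio times the total number of clients, and the benchmark assigns fixed shares to the clients. Dropouts and eligibility may be adaptive. The proof uses elementary inequalities for the logarithm and one first moment, with no projection, uniform mixing or variance estimate. Retaining the original energy penalty adds at most twice the largest energy budget to the bound.**

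***Index Terms*—Adversarial bandit, client selection, federated learning, multiple plays, volatile client.**

## I. Introduction

### A. Background

In over-the-air federated learning, a server repeatedly asks some of its $K$ clients to train a shared model. A chosen client may drop out, spending energy without returning an update. Shi, Lin, Wang, Li and Zomaya [1] model the server's choice as an adversarial bandit with multiple plays and propose the selection rule DCSE.

Let $n_t$ be the number of clients with enough energy in round $t$, let $r_s$ be the selection ratio, and let $\lambda_0\in(0,1]$ be a tuning parameter. Their main guarantee [1, Theorem 2] states that the normalized regret over $T$ rounds satisfies

$$
R_T\le K\lambda_0r_s\sum_t\frac1{n_t}+\frac{\ln K}{\lambda_0},\tag{1}
$$

and, for a particular value of $\lambda_0$,

$$
R_T\le\sqrt{\frac{Kr_s\ln K}{\sum_tn_t}}.\tag{2}
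$$

### B. Motivation

Our goal is the simplest possible proof of this guarantee. For the printed statement the goal cannot be met, because the statement is false. We therefore identify what must change and prove the corrected statement. The contributions are as follows.

- We show that no algorithm satisfies (2), and that no algorithm satisfies (1) against an unrestricted optimum. DCSE violates (1) even against a fixed client. We also give a counterexample to the convergence bound [1, Theorem 1].
- For DCSE with an additive update, exact sampling marginals and no penalty term, we prove (1) in expectation. The benchmark must have fixed shares (Definition 2), and the selection number must be at most $r_sK$. The proof has three steps and invokes no earlier regret result.
- Under the same conditions, when the selection number is at most $r_sn_t$ and $T\ge(\ln K)/r_s$, we recover (2) up to a factor of 2 for the expected regret *per round*. We also give separate extensions to the energy penalty and to two wider benchmark classes.

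## II. Related Works

### A. Bandits With Multiple Plays

Exp3.M [3] extends Exp3 [2] to multiple plays. Budgeted and federated variants appear in [4] and [5]. Exp3.M solves for a capping threshold, freezes capped weights and mixes in uniform exploration. Its analysis expands the exponential to second order and bounds the resulting quadratic term.

The shortest earlier argument we know for multiple plays is the mirror descent analysis of Audibert, Bubeck and Lugosi [6]. It needs no mixing, but it uses a Bregman projection, the generalized Pythagorean inequality and a second-moment bound. We have not seen the supplementary proofs of [1]. Our counterexamples concern the statements and algorithms in its main text.

### B. Linear Updates and Biased Estimates

Our update combines known ingredients.

- It is the Prod update [7] applied to the optimistic estimate of Exp3.P [2]. Vural et al. [8] use that estimate with capped exponential weights.
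- Freezing comes from [3], and clipping without renormalization comes from [1].
- The inequality $\ln(1+z)\ge z/(1+z/2)$, and the shifted denominator it produces, are central to Neu's analysis of implicit exploration [9].
- Adding rewards directly to weights is an old idea in reinforcement models [10].

The closest work is that of Zimmert and Marinov [11], who show that a bias gives single-play Prod nearly optimal regret. Their proof uses uniform mixing and cancels a second-moment term against the bias. They also give a linear rule without importance weights, again analyzed through second moments. Our contribution is the particular combination below and its first-moment analysis, which we have not found elsewhere.

## III. System Model

### A. System Overview

Rounds are indexed by $t=0,\dots,T-1$. Each round has:

- a set $A_{ctr,t}$ of $n_t\ge1$ eligible clients, namely those that pass the energy test;
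- a selection number $m_t\in(0,n_t]$;
- completion states $x_{k,t}\in\{0,1\}$, which the server sees only for the clients it selects.

These data may depend arbitrarily on the past, but they are fixed before the server draws the selected set $A_t$. We write $\mathbb E_t$ for expectation given everything fixed before that draw, and $A_{k,t}$ for the indicator of $k\in A_t$. Rounds with no eligible client are omitted from all sums.

In [1], $m_t=\lceil r_sn_t\rceil$, raised to $n_t$ if it falls below a threshold.

**Definition 1:** Let $p_{k,t}$ be the server's selection probabilities and $p^*_{k,t}$ those of a benchmark. The regret is

$$
R_T=\sum_t\Delta_t,\qquad \Delta_t=\frac1{n_t}\sum_k(p^*_{k,t}-p_{k,t})x_{k,t}.
$$

### B. The DCSE Rule

Starting from $w_{k,0}=1$, DCSE sets

$$
W_t=\sum_{k\in A_{ctr,t}}w_{k,t},\qquad p_{k,t}=\min\Big\{1,\frac{m_tw_{k,t}}{W_t}\Big\}\tag{3}
$$

for eligible clients, and $p_{k,t}=0$ for the rest. Define the unclipped set and the step size by

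$$
U_t=\{k\in A_{ctr,t}:m_tw_{k,t}\le W_t\},\qquad\gamma_t=\frac{\lambda_0m_t}{n_t}\le1.
$$

For $k\in U_t$, the DCSE update is

$$
w_{k,t+1}=w_{k,t}\exp\Big(\gamma_t\Big(\frac{A_{k,t}x_{k,t}}{p_{k,t}}-e_{k,t}\Big)\Big),\qquad e_{k,t}=E_{k,t}-\frac{E_k}{T}.\tag{4}
$$

Here $E_{k,t}$ is the energy used in round $t$ and $E_k$ is the budget. All other weights are frozen. In [1] an excluded client's weight is instead set to zero, which gives the same probabilities when exclusion is permanent.

## IV. Performance Analysis and Problem Formulation

### A. Failure of the Printed Bounds

**Proposition 1:** Let $K=2$, $r_s=1/2$ and $m_t=1$ (threshold 1), with both clients always eligible. The right sides of (1) and (2) are then $\lambda_0T/2+(\ln2)/\lambda_0$ and $\sqrt{(\ln2)/(2T)}$.

(a) Every algorithm has an instance with $\mathbb E[R_T]\ge1/4$ against a fixed client. Hence (2) fails for $T\ge6$.

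(b) Every algorithm has an instance with $\mathbb E[R_T]\ge T/4$ against the best client of each round. Hence (1) fails for that benchmark when $\lambda_0<1/2$ and $T$ is large.

(c) Let $\tau=\lceil24(\ln T)/\lambda_0\rceil<T$. DCSE has an instance with $\mathbb E[R_T]\ge T/2-\tau-1$ against a fixed client. Hence DCSE violates (1) for every $\lambda_0<1$ and all large $T$.

*Proof:* (a) Some client has $\mathbb E[p_{k,0}]\le1/2$. Let it always succeed and let the other always fail. Then $\mathbb E[\Delta_0]\ge1/4$ and every $\Delta_t\ge0$.

(b) In each round, let an independent fair coin decide which single client succeeds. Then $\mathbb E[\Delta_t]\ge1/4$ for every algorithm, so some fixed coin sequence gives the claim.

(c) Take both budgets equal to 1 and all per-round costs at most $1/(2T)$. No client is ever excluded or clipped, and $\gamma_t=\gamma=\lambda_0/2$. Let only client 1 succeed for $t<\tau$, and only client 2 for $t\ge\tau$.

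Let $N_t$ count the selections of client 1 before round $\min\{t,\tau\}$. Each of them adds at least $\gamma$ to $\ln(w_1/w_2)$. The penalties change this logarithm by at most $\gamma/2\le1/4$ in total. Thus, until client 2 is selected in some round $t\ge\tau$,

$$
\ln(w_{1,t}/w_{2,t})\ge\gamma N_t-1/4.\tag{5}
$$

In particular $p_{1,t}\ge1/3$ for $t<\tau$. Since $1-e^{-\gamma}\ge\gamma/2$, successive conditioning gives

$$
\mathbb E[e^{-\gamma N_\tau}]\le(1-\gamma/6)^\tau\le e^{-\lambda_0\tau/12}\le T^{-2}.
$$

For $t\ge\tau$, inequality (5) gives $p_{2,t}\le2e^{-\gamma N_\tau}$ up to the first such selection. So client 2 is selected in some round $t\ge\tau$ with probability at most $2/T$. DCSE therefore collects at most $\tau+2$ successes in expectation, while client 2 alone collects $T-\tau$. Dividing the difference by $n_t=2$ proves the claim. ∎

For example, $\lambda_0=1/2$ and $T=10^4$ give $\mathbb E[R_T]\ge4556$, whereas (1) is below 2502. The mechanism is the known danger of exponentiating reward estimates without exploration.

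### B. Problem Formulation

Part (c) forces a change of algorithm, and part (b) forces a restriction on the benchmark.

**Definition 2:** A benchmark has *fixed shares* if there is a deterministic probability vector $q$ such that

$$
0\le p^*_{k,t}\le\min\{1,m_tq_k\}\ \text{ for }k\in A_{ctr,t},\qquad p^*_{k,t}=0\ \text{ otherwise}.
$$

We write $q_{\max}=\max_kq_k$.

When all clients are eligible and $m_t=m$, this class contains every fixed set of $m$ clients, which is the benchmark of [3] and [6]. In general the benchmark is confined to the server's eligible sets. It does not manage energy budgets of its own.

We also require $m_t\le r_sK$. This holds if $r_sK$ is an integer and the threshold acts only when $n_t\le r_sK$. Both conditions are met for $K=100$, threshold 10 and ratios 0.3 or 0.4, the values reported in [1].

Some such requirement is necessary. As $r_s\to0$, the ceiling keeps $m_t=1$, while (1) tends to a constant independent of $T$. Yet on the coin sequences of part (b), the better fixed client beats every algorithm by order $\sqrt T$ on average.

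## V. Convergence Analysis

The regret analysis does not depend on [1, Theorem 1], but that statement also needs correction. It concerns $L$-smooth, strongly convex losses whose unbiased stochastic gradients have second moment at most $G^2$ along the iterates. With $\eta_t=\eta_0(1-t^2/(tT+1))$, it asserts

$$
\mathbb E[F(\bar{\mathbf w}_T)-F^*]\le\frac{4\eta_0^3G^2L^2}{\sum_t|A'_t|}+\frac{\max_ta_t}{\sum_t|A'_t|^2}+F(\bar{\mathbf w}_0)-F^*+\frac{L\eta_0^2G^2T}{2}.\tag{6}
$$

Here $A'_t$ is the set of aggregated clients and $a_t=\sigma_0^2d\,(\eta_tL^2+\frac1{2\eta_t}+\frac L2)/\sigma_t$, where $d$ is the dimension, $\sigma_0^2$ the noise variance and $\sigma_t$ the power scaling.

**Proposition 2:** With constant power scaling, (6) can fail for a single client that never drops out and computes exact gradients.

*Proof:* Take $F(w)=w^2/2$, $\bar w_0=0$, $d=L=\sigma_0=\sigma_t=1$, $\eta_0=10^{-3}$ and $T=10^5$. Each round makes a gradient step and adds independent unit-variance noise. Hence $s_t=\mathbb E[\bar w_t^2]$ satisfies

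$$
s_{t+1}=(1-\eta_t)^2s_t+1,\qquad\text{so}\qquad s_T=\sum_{i=0}^{T-1}\prod_{j=1}^{i}(1-\eta_{T-j})^2.
$$

Since $\eta_t$ decreases, induction shows that $s_t$ increases. Thus $G^2=s_T$ is admissible.

From $\eta_t=\eta_0\frac{t(T-t)+1}{tT+1}$ we get $\eta_t\ge\eta_0/T$ for $t<T$, and $\eta_{T-j}\le\eta_0(j+1)/T$. The first estimate bounds the right side of (6) by $0.051s_T+501$. The second gives $\sum_{j\le i}\eta_{T-j}\le1/4$ for $i<5000$. Each of the first 5000 products is therefore at least $1/2$, so $s_T\ge2500$. The left side of (6) is $s_T/2>0.051s_T+501$. ∎

## VI. Solution and Algorithm

### A. Additive Update With Multiple Plays

We replace (4) by

$$
w_{k,t+1}=w_{k,t}+\frac{W_t}{m_t}\,\delta_{k,t},\qquad\delta_{k,t}=\gamma_tA_{k,t}x_{k,t}+\gamma_t^2\qquad(k\in U_t).\tag{7}
$$

On the scale of probabilities, each unclipped client gains $\gamma_t$ for an observed success and a bonus $\gamma_t^2$ in any case. The bonus prevents the starvation seen in Proposition 1(c).

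### B. Algorithm

**Algorithm 1: Additive DCSE.** Set all weights to 1. In each round:

1. Determine $A_{ctr,t}$ and $m_t$, and compute $p_{k,t}$ from (3).
2. Draw $A_t$ so that $\mathbb E_t[A_{k,t}]=p_{k,t}$.
3. Run local training and aggregation, and observe $x_{k,t}$ for $k\in A_t$.
4. Apply (7) on $U_t$ and leave the other weights unchanged.

Systematic sampling [12] implements step 2. Place half-open intervals of lengths $p_{k,t}$ end to end, draw $\xi$ uniformly from $[0,1)$, and select the clients whose intervals meet $\xi+\mathbb Z$. This selects at most $\lceil m_t\rceil$ clients. The rounding procedure of [1] also works if its last fractional coordinate is rounded at random with the correct mean.

### C. Theoretical Analysis

**Theorem 1:** For every $\lambda_0\in(0,1]$ and every benchmark with fixed shares $q$, Algorithm 1 satisfies

$$
\mathbb E[R_T]\le\lambda_0\,\mathbb E\sum_t\frac{m_t}{n_t}+\frac{\ln(Kq_{\max})}{\lambda_0}.\tag{8}
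$$

In particular, if $m_t\le r_sK$ in every round, then

$$
\mathbb E[R_T]\le K\lambda_0r_s\,\mathbb E\sum_t\frac1{n_t}+\frac{\ln K}{\lambda_0}.\tag{9}
$$

*Proof:* For $z\ge0$ we have $z/(1+z/2)\le\ln(1+z)\le z$, since all three functions vanish at 0 and their derivatives are ordered in the same way. Let $V_t=\sum_{k=1}^Kw_{k,t}\ge W_t$.

*Step 1: the total weight.* By (7),

$$
\mathbb E_t\ln\frac{V_{t+1}}{V_t}\le\frac1{m_t}\sum_{k\in U_t}\mathbb E_t[\delta_{k,t}]\le\frac{\gamma_t}{m_t}\Big(\sum_{k\in U_t}p_{k,t}x_{k,t}+\gamma_tn_t\Big).\tag{10}
$$

*Step 2: one weight.* For $k\in U_t$ we have $w_{k,t+1}/w_{k,t}=1+\delta_{k,t}/p_{k,t}$ and $\delta_{k,t}\le2\gamma_t$. Hence

$$
\mathbb E_t\ln\frac{w_{k,t+1}}{w_{k,t}}\ge\frac{\mathbb E_t[\delta_{k,t}]}{p_{k,t}+\gamma_t}=\gamma_t\,\frac{p_{k,t}x_{k,t}+\gamma_t}{p_{k,t}+\gamma_t}\ge\gamma_tx_{k,t}.\tag{11}
$$

*Step 3: subtract and sum.* Put $\Phi_t=\sum_kq_k\ln(w_{k,t}/V_t)$. Since $\gamma_t/m_t=\lambda_0/n_t$, inequalities (10) and (11) give

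$$
\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\frac{\lambda_0}{n_t}\sum_{k\in U_t}(m_tq_k-p_{k,t})x_{k,t}-\lambda_0\gamma_t\ge\lambda_0(\Delta_t-\gamma_t).\tag{12}
$$

The last inequality holds because $p^*_{k,t}\le m_tq_k$, and because a client outside $U_t$ has $p_{k,t}=1$ or $p^*_{k,t}=0$, so its term in $\Delta_t$ is nonpositive.

Finally, $\Phi_0=-\ln K$, and concavity gives $\Phi_T\le\ln\sum_kq_kw_{k,T}/V_T\le\ln q_{\max}$. Summing (12) and taking expectations proves (8), which implies (9). ∎

The simplification comes from (11). The bonus puts the same $\gamma_t$ into the numerator that the logarithm puts into the denominator, so a small selection probability does no harm. This one line replaces the quadratic expansion and second-moment estimate of [3], [6] and [11]. Clipping and ineligibility cost only the sentence after (12).

With all clients eligible and $m_t=m$, multiplying (8) by $K$ gives regret at most $\gamma KT+m\ln(K/m)/\gamma$ against any fixed $m$-set. This is the entropy bound of [6], except that its first term is twice as large.

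**Corollary 1 (Tuning):** Suppose $K\ge2$, $r_s<1$, $m_t\le r_sn_t$ and $T\ge(\ln K)/r_s$. With $\lambda_0=\sqrt{\ln K/(r_sT)}$, Algorithm 1 satisfies, against fixed shares,

$$
\frac{\mathbb E[R_T]}T\le2\sqrt{\frac{r_s\ln K}{T}}.
$$

If also $q_{\max}\le1/(r_sK)$ and $K\ge r_s^{-4}$, then the choice $\lambda_0=\sqrt{\ln(1/r_s)/(r_sT)}$ removes the factor 2.

*Proof:* In (8), the first term is at most $\lambda_0r_sT$. The logarithm is at most $\ln K$ in the first case, and at most $\ln(1/r_s)\le\frac14\ln K$ in the second. Substitute the stated values of $\lambda_0$. ∎

Since $\sum_tn_t\le KT$, the quantity $\sqrt{r_s\ln K/T}$ is at most the right side of (2). In this sense (2) survives as a bound on regret per round.

### D. Extensions

The following results are separate from one another, and Theorem 1 needs none of them.

**Corollary 2 (Energy penalty):** Suppose $E_{k,t}\ge0$ and $\sum_tE_{k,t}\le E_k\le E_{\max}$. After (7), multiply each weight in $U_t$ by $\exp(-\gamma_te_{k,t})$. Against fixed shares, (8) then holds with $2E_{\max}$ added. In particular, (9) holds unchanged if $m_t\le r_sK$ and $2\lambda_0E_{\max}\le\ln(1/q_{\max})$.

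*Proof:* Since $\gamma_t\le\lambda_0$, the new factor lowers $\ln w_{k,t+1}$ by at most $\lambda_0E_{k,t}$ and raises $\ln V_{t+1}$ by at most $\lambda_0E_{\max}/T$. The sum of (12) over all rounds therefore loses at most $2\lambda_0E_{\max}$. ∎

Some dependence on the budgets is unavoidable with this penalty. In the setting of Proposition 1, let only client 1 ever succeed, and let $E_2\to\infty$ with everything else fixed. Then $p_{1,t}\to0$ for $t\ge1$, and the regret tends to $T/2-1/4$.

**Corollary 3 (Shares chosen in hindsight):** If $q$ in Definition 2 may depend on the entire run, then Algorithm 1 satisfies (8) with $2\ln K$ in place of $\ln(Kq_{\max})$.

*Proof:* Let $k\in U_t$ and $x_{k,t}=1$, and abbreviate $p=p_{k,t}$ and $\gamma=\gamma_t$. Then

$$
\mathbb E_t\frac{w_{k,t}}{w_{k,t+1}}=\frac{p(p+\gamma+\gamma^2-p\gamma)}{(p+\gamma^2)(p+\gamma+\gamma^2)}\le\frac1{1+\gamma+\gamma^2}\le e^{-\gamma}.
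$$

After cross-multiplication, the first inequality reads $\gamma^3(1-p)^2+\gamma^4(1-p)\ge0$. In all other cases $w_{k,t}/w_{k,t+1}\le1$.

Put $H_k=\sum_{t:\,k\in U_t}\gamma_tx_{k,t}$ and $Z_k=e^{H_k}/w_{k,T}$. Successive conditioning gives $\mathbb E[Z_k]\le1$. As in Step 3,

$$
\lambda_0R_T+\sum_t\frac{\lambda_0}{n_t}\sum_{k\in U_t}p_{k,t}x_{k,t}\le\max_kH_k\le\ln\sum_kZ_k+\ln V_T.
$$

Take expectations. Jensen's inequality bounds the first logarithm by $\ln K$. Summing (10) from $V_0=K$ bounds the second and gives the claim. ∎

The last extension covers a benchmark that keeps a group of clients at probability 1 and drops members as energy or capacity runs out.

**Corollary 4 (Nonincreasing benchmarks):** Suppose $m_t\le r_sK$. Run Algorithm 1 with $\gamma_t=\lambda_0r_sK/n_t$ when this is at most 1, and with $\gamma_t=0$ otherwise. Let $p^*_{k,t}\in[0,1]$ be fixed before the draw of $A_t$, nonincreasing in $t$ and zero on ineligible clients, with $\sum_kp^*_{k,t}\le m_t$. Then (9) holds.

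*Proof:* Inequalities (10) and (11) hold for any $\gamma_t\in[0,1]$. With $\phi_{k,t}=\ln(w_{k,t}/V_t)\le0$, they give

$$
\mathbb E_t\sum_kp^*_{k,t}(\phi_{k,t+1}-\phi_{k,t})\ge\gamma_tn_t(\Delta_t-\gamma_t)\ge\lambda_0r_sK\Big(\Delta_t-\frac{\lambda_0r_sK}{n_t}\Big).
$$

When $\gamma_t=0$, the last step uses $\Delta_t\le1$. Since $p^*_{k,t}$ is nonincreasing and $\phi_{k,t}\le0$, summation by parts gives

$$
\sum_k\sum_tp^*_{k,t}(\phi_{k,t+1}-\phi_{k,t})\le\sum_kp^*_{k,0}\ln K\le r_sK\ln K.
$$

Take expectations and divide by $\lambda_0r_sK$. ∎

## VII. Conclusion

The regret theorem of [1] is false as printed, and so is its convergence bound. With an additive update and exact sampling marginals, the first regret bound holds in expectation with its original constants, for fixed-share benchmarks and $m_t\le r_sK$. The proof compares the growth of each weight with the growth of their sum, using first moments only. These results do not bear on the experiments in [1], and we make no empirical claim for the modified rule.
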